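# Incidence tree-width and lift-and-project approximation of packing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Ozbay proved that a fixed level of the Sherali–Adams operator, applied to a 0/1 packing problem, satisfies all valid inequalities of bounded tree-width. Their width is large as soon as one long row is needed. We prove an approximate counterpart for the row–column incidence graph, allowing rows of any length and arbitrary nonnegative coefficients. If rows may be multiplied by one another, then level $(k/\varepsilon)^{O(k)}$ satisfies, up to a factor $1-\varepsilon$, every valid inequality of incidence tree-width at most $k$. For incidence path-width $k$, a level polynomial in $k/\varepsilon$ suffices. For fixed $\varepsilon$, the guarantee also holds at a constant level when the incidence graph excludes a fixed minor, and at a constant level of the Lasserre hierarchy. In the linear procedure, neither the error $\varepsilon$ nor the products of rows can be dispensed with.

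## 1 Introduction

Let $A$ be a nonnegative $m\times n$ matrix and let $b\ge 0$. We study the 0/1 *packing set* $P=\{x\in\{0,1\}^n : Ax\le b\}$. For a set $R$ of rows and a set $C$ of columns, the *incidence graph* $G(R,C)$ is the bipartite graph on $R\cup C$ in which row $i$ is adjacent to column $j$ when $a_{ij}>0$. We write $\operatorname{suppt}(\alpha)$ for the support of a vector $\alpha$.

Bienstock and Ozbay [BO04] showed that a single linear program of polynomial size, produced by the Sherali–Adams operator, implies all valid inequalities of bounded tree-width. They measure width in the graph on the columns in which each row forms a clique. An inequality that relies on a knapsack row with $p$ variables in its support therefore has width at least $p-1$. In the incidence graph that row is only a star. This suggests the following measure.

**Definition 1.1** *A witness for a valid inequality $\alpha^Tx\le\beta$ is a graph $G(R,\operatorname{suppt}(\alpha))$, where $R$ is a set of rows all of whose 0/1 solutions satisfy the inequality. The incidence tree-width (incidence path-width) of the inequality is the least tree-width (path-width) of a witness.*

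Incidence tree-width exceeds the width of [BO04] by at most one, and it can be arbitrarily smaller. Our main result concerns the version of the Sherali–Adams procedure in which rows may be multiplied together. We call it RLT and define it in Section 1.1.2.

**Theorem 1.2** *There is an absolute constant $c$ with the following property. Let $P$ be a 0/1 packing set, let $k\ge1$ and $0<\varepsilon\le 1/2$, and let $\hat x$ satisfy the level-$r$ RLT constraints. Then*
$$(1-\varepsilon)\,\alpha^T\hat x\le\beta \tag{1}$$
*holds for every valid inequality $\alpha^Tx\le\beta$*

*(1) of incidence tree-width at most $k$, provided that $r\ge (k/\varepsilon)^{ck}$ or $r\ge (k\log_2(m+n)/\varepsilon)^c$;*

*(2) of incidence path-width at most $k$, provided that $r\ge (k/\varepsilon)^c$.*

No structure is assumed of $A$ itself. For fixed $k$ and $\varepsilon$ the formulation has polynomial size, and it is written down without reference to an objective function or a tree-decomposition. It approximates the integer hulls of all submatrices of incidence tree-width at most $k$ simultaneously, although there may be exponentially many of them. The capacities $b$ are not relaxed.

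The result extends beyond bounded width, and to semidefinite relaxations.

**Theorem 1.3** *Let $\mathcal G$ be a fractionally tree-width-fragile class of graphs, for instance the graphs that exclude a fixed minor, and let $0<\varepsilon\le1/2$. There is $r=r(\mathcal G,\varepsilon)$ such that, for every 0/1 packing set and every $\hat x$ satisfying the level-$r$ RLT or the level-$r$ Lasserre constraints, inequality (1) holds for every valid inequality with a witness in $\mathcal G$.*

Theorem 1.2 is proved in Section 2. Section 3 derives Theorem 1.3, treats identified columns and aggregated rows, and gives lower bounds on the level.

### 1.1 Preliminaries

#### 1.1.1 Tree-width and tree-depth

A *tree-decomposition* of a graph assigns a set of vertices, called a *bag*, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *tree-width* is the least $k$ for which there is a decomposition with bags of size at most $k+1$. Requiring the tree to be a path gives the *path-width*.

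An *elimination forest* of a graph is a rooted forest on its vertices such that every edge of the graph joins a vertex to one of its ancestors. Its *depth* is the largest number of vertices on a root-to-leaf path. The *tree-depth* is the least depth of an elimination forest.

We use the following standard facts; see [NO12].

- None of the three parameters increases on passing to a subgraph.
- Vertices that pairwise share a bag all lie in one bag. A clique lies on one root-to-leaf path of any elimination forest.
- A graph with $N$ vertices and tree-width $k$ has tree-depth at most $(k+1)(1+\log_2N)$.
- Turning all bags into cliques gives a chordal graph. Its vertices can be ordered so that the earlier neighbors of each vertex form a clique.

A class $\mathcal G$ is *fractionally tree-width-fragile* [D16] if there is a function $g$ with the following property. For every $G\in\mathcal G$ and every integer $t\ge1$, there is a random vertex set $Z$ that contains each vertex with probability at most $1/t$, and such that $G-Z$ always has tree-width at most $g(t)$. The property passes to subgraphs. It holds for planar graphs by Baker's layering [B94], and for every class that excludes a fixed minor [DDO04].

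#### 1.1.2 The RLT procedure

We regard polynomials as functions on $\{0,1\}^n$, so that $x_j^2=x_j$. For a set $B$ of columns, write
$$a_i(B)=\sum_{j\in B}a_{ij},\qquad \alpha(B)=\sum_{j\in B}\alpha_j,\qquad \ell_i(B)=\sum_{j\in B}a_{ij}x_j .$$
A *factor* is one of the polynomials $x_j$ or $1-x_j$, or a *row factor* $h_i=b_i-\sum_j a_{ij}x_j$.

A *level-$r$ RLT solution* is a linear functional $\hat w$ on the polynomials of degree at most $r$ such that

(i) $\hat w[1]=1$, and

(ii) $\hat w[f]\ge0$ whenever $f$ is a product of at most $r$ factors, repetitions allowed.

This is a linear program of size $(m+n)^{O(r)}$. A vector $\hat x$ *satisfies the level-$r$ RLT constraints* if $\hat x_j=\hat w[x_j]$ for all $j$, for some such $\hat w$. Products of constraints appear in [LS91] and [SAD98]. The level-$r$ Sherali–Adams operator [SA90], used in [BO04], takes products of up to $r+1$ factors of which at most one is a row factor.

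A *level-$r$ Lasserre solution* [L01] is a linear functional on the polynomials of degree at most $2r$ with $\hat w[1]=1$, $\hat w[p^2]\ge0$ for $\deg p\le r$, and $\hat w[p^2h_i]\ge0$ for all $i$ and $\deg p<r$.

Earlier results mostly require short rows or few rows. For short rows, the exactness theorem of [BO04] has a parallel in [WJ04], and Magen and Moharrami [MM09] treat stable sets in minor-free graphs. For one row, Bienstock [B08] gave a disjunctive formulation with gap $1+\varepsilon$, which Pritchard [P10] extended to a fixed number of rows. Karlin, Mathieu and Nguyen [KMN11] showed that on a single knapsack the Lasserre hierarchy reaches gap $1+\varepsilon$ at a constant level, while the Sherali–Adams operator does not. They single out Lasserre bounds for problems with long constraints as a direction for further work.

Related results use formulations or algorithms built for the purpose. Bienstock and Muñoz [BM18] obtain linear programs from a given tree-decomposition, permitting small violations of the constraints. Ahmadian and Friggstad [AF17] give an approximation scheme, by dynamic programming, for demand matching in minor-free graphs, where each column meets two rows. The Chvátal–Gomory closure of a packing problem is approximated by linear programs in [EFRW26], and by the Lasserre hierarchy in [M20]. We know of no earlier analogue of the theorem of [BO04] that allows unboundedly many long rows with arbitrary coefficients.

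#### 1.1.3 Strategy for the proof of Theorem 1.2

The argument of [BO04] glues convex combinations along separators, on which the lifted variables provide a joint distribution. When a separator contains a long row, the two sides must agree on how much of its capacity each may use. No lifted variable records this.

We obtain the information from the row itself. When $b_i>0$, the identity $1=\sum_j a_{ij}x_j/b_i+h_i/b_i$ writes $1$ as a sum of nonnegative multiples of factors. Conditioning $\hat w$ on a random term amounts to drawing a selected column with probability proportional to its size. After enough draws, the load of every group of columns is approximately determined. Different parts of the graph can then be rounded independently, and the resulting overload is cheap to remove. Large columns are found beforehand, by draws relative to the remaining capacity.

The conditioning accumulates along the paths of an elimination forest. We therefore first delete a small fraction of the columns so as to bound the tree-depth.

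Several ingredients have precedents. Conditioning is used to reduce correlation in [BRS11] and [RT12], and rounding down a shallow tree appears in [GTW13]. Separating a few large items from a prunable remainder is as in [AF17]. The depth reduction adapts the layering of Dvořák and Sereni [DS20]. The main new step is the variance bound of Lemma 2.7. Its proof uses the classical device of a second, "ghost" sample in place of positive semidefiniteness.

## 2 Proof of Theorem 1.2

We begin with the depth reduction. Rows cannot be discarded, so only columns are deleted.

**Lemma 2.1** *Let $G(R,C)$ have tree-width at most $k\ge1$, and let $t\ge2$ be an integer. There is a random set $C'\subseteq C$, omitting each column with probability at most $k(k+1)/t$, such that $G(R,C')$ has tree-depth at most $t^k+1$. If $G(R,C)$ has path-width at most $k$, this bound can be replaced by $(k+1)^2\lceil\log_2t\rceil+1$.*

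*Proof.* Let $\Gamma$ be the chordal graph obtained by turning the bags into cliques. We first find a random vertex set $Z$, containing each vertex with probability at most $k/t$, such that $\Gamma-Z$ has tree-depth at most $t^k$, respectively $(k+1)^2\lceil\log_2t\rceil$.

*Tree-width.* We use induction on $k$, for all chordal graphs whose cliques have at most $k+1$ vertices. For $k=0$ take $Z=\emptyset$. Otherwise we may assume that $\Gamma$ is connected. Let $V_0,V_1,\dots$ be the distance layers from a vertex, and let $W\subseteq V_p$ be connected, with $p\ge1$.

The neighbors of $W$ in $V_{p-1}$ form a clique. Indeed, two nonadjacent ones would be joined by an induced path through $W$ and by another through the layers before $V_{p-1}$, giving a chordless cycle. If $W$ is a clique, it has a common neighbor in $V_{p-1}$. Otherwise two vertices of $V_{p-1}$ have incomparable neighborhoods in $W$, giving a chordless 4-cycle. Hence cliques within a layer have at most $k$ vertices.

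Let $Z$ consist of the sets given by induction in each layer, together with all layers in a uniformly random residue class modulo $t$. Each component of $\Gamma[V_p]-Z$ has an elimination tree of depth at most $t^{k-1}$. Its neighbors in $V_{p-1}\setminus Z$ form a clique, and we hang its tree below the lowest of them, if there is one. This gives an elimination forest of $\Gamma-Z$ in which each root-to-leaf path meets fewer than $t$ layers.

*Path-width.* Choose the first bag, and then repeatedly the first later bag disjoint from the last one chosen. The chosen bags are pairwise disjoint, and removing their vertices shrinks every nonempty bag. Put every $t$-th chosen bag into $Z$, with a uniformly random offset. Then recurse on the graph with all chosen bags removed. Each vertex is chosen at only one level of the recursion, so it enters $Z$ with probability at most $1/t$.

A component of $\Gamma-Z$ meets fewer than $t$ chosen bags. Splitting repeatedly at the middle one removes them all, at a cost of $(k+1)\lceil\log_2t\rceil$ in depth. The recursion has at most $k+1$ levels, and the bound follows.

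*Deleting columns.* Order $\Gamma$ so that the earlier neighbors of each vertex form a clique. Omit a column if it, or one of its at most $k$ earlier neighbors, belongs to $Z$. This has probability at most $k(k+1)/t$. Take an elimination forest of the subgraph of $\Gamma-Z$ induced by $(R\setminus Z)\cup C'$. The columns of $C'$ adjacent to a row in $Z$ all precede that row, so they form a clique. Add the row as a leaf below the lowest of them, or as an isolated root if there are none. ■

Next we describe the conditioning. Fix an integer $q\ge3$, and put $\delta=1/q$ and $\lambda=1+\delta$.

**Definition 2.2** *A record is a finite sequence of tests, each with one outcome. Every outcome has a polynomial. There are two kinds of tests.*

*(a) An inspection of column $j$ has the outcomes $1$ and $0$, with polynomials $x_j$ and $1-x_j$. On outcome $1$, column $j$ is found.*

*(b) A draw from $(i,K,B)$ is permitted when the columns of $K$ have been found earlier in the record, $B\cap K=\emptyset$, and $\rho=b_i-a_i(K)>0$. Its outcomes are the columns $j\in B$, with polynomials $a_{ij}x_j/(\lambda\rho)$, and "blank", with polynomial $1-\ell_i(B)/(\lambda\rho)$. On outcome $j$, column $j$ is found.*

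The polynomials of each test sum to $1$. The set $B$ may contain columns that are already found. For a record $\tau$, let $\pi_\tau$ be the product of the polynomials of its outcomes, and call $\hat w[\pi_\tau]$ its *weight*. If $j$ is found in $\tau$, then $\pi_\tau x_j=\pi_\tau$.

A linear functional $\hat w$ with $\hat w[1]=1$ is *$s$-sound* if every record of at most $s$ tests has nonnegative weight, and has weight zero whenever its set $K$ of found columns satisfies $a_i(K)>b_i$ for some row $i$.

**Lemma 2.3** *A level-$r$ RLT solution is $s$-sound for every $s<r$.*

*Proof.* Let $\tau$ have at most $s$ tests. Wherever $x_j=1$ for all $j\in K$, we have
$$b_i-a_i(K)-\ell_i(B)=h_i+\ell_i(\overline{K\cup B}), \tag{2}$$
where the bar denotes the complement. So within $\pi_\tau$ each blank polynomial can be replaced by $(\delta\rho+h_i+\ell_i(\overline{K\cup B}))/(\lambda\rho)$. Thus $\pi_\tau$ is a nonnegative combination of products of at most $s$ factors, and $\hat w[\pi_\tau]\ge0$. If $K$ is the set of found columns, then (2) with $B=\emptyset$ gives
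$$(b_i-a_i(K))\,\hat w[\pi_\tau]=\hat w\big[\pi_\tau\,(h_i+\ell_i(\overline K))\big]\ge0 .$$
This forces $\hat w[\pi_\tau]=0$ when $a_i(K)>b_i$. ■

Soundness is the only property of $\hat w$ that we need.

**Lemma 2.4** *Let $d\ge1$, and put*
$$H=q^2,\qquad M=\lceil 6q\ln q\rceil,\qquad L=dq^2,\qquad s=(d+1)(HM+L).$$
*Suppose that $\hat w$ is $s$-sound, $\hat x_j=\hat w[x_j]$ for all $j$, $\alpha\ge0$, and $G(R,C)$ has tree-depth at most $d$. Then some 0/1 vector $y$ supported on $C$ satisfies the rows in $R$ and has*
$$\alpha^Ty\ \ge\ (1-5d\delta)\sum_{j\in C}\alpha_j\hat x_j .$$

Let us first see that this implies Theorem 1.2. Let $G(R,C)$ be a witness of width at most $k$. Because $A\ge0$, replacing the negative entries of $\alpha$ by zero keeps the inequality valid for the rows in $R$. This shrinks the witness and does not decrease $\alpha^T\hat x$. So we may assume $\alpha\ge0$.

Apply Lemma 2.1 with $t=\lceil 2k(k+1)/\varepsilon\rceil$. Some outcome $C'$ has $\sum_{j\in C'}\alpha_j\hat x_j\ge(1-\varepsilon/2)\alpha^T\hat x$. Let $d$ be the bound on the tree-depth of $G(R,C')$, and take $q=\lceil 10d/\varepsilon\rceil$. If $r>s$, Lemmas 2.3 and 2.4 give
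$$\beta\ \ge\ \alpha^Ty\ \ge\ (1-\varepsilon/2)^2\,\alpha^T\hat x\ \ge\ (1-\varepsilon)\,\alpha^T\hat x .$$
Here $s=O(d^4\varepsilon^{-3}\log(d/\varepsilon))$. The two bounds on $d$ in Lemma 2.1 yield the levels $(k/\varepsilon)^{O(k)}$ and $(k/\varepsilon)^{O(1)}$. Taking instead $C'=C$ and $d=O(k\log(m+n))$ yields the remaining bound in Theorem 1.2.

The rest of the section proves Lemma 2.4. We fix:

**A.1.** The numbers $d,H,M,L,s$, the $s$-sound functional $\hat w$, and the vector $\alpha\ge0$.

**A.2.** An elimination forest $F$ of $G(R,C)$ of depth at most $d$. The words "above" and "below" refer to $F$.

To *perform* a test after a record $\tau$ of positive weight is to choose the outcome with polynomial $f$ with probability $\hat w[\pi_\tau f]/\hat w[\pi_\tau]$. By soundness this is a probability distribution, as long as the extended record has at most $s$ tests. A *plan* is a finite decision tree of tests. Run from $\tau$, it ends in a given extension $\tau'$ with probability $\hat w[\pi_{\tau'}]/\hat w[\pi_\tau]$. This formula covers extensions of records of weight zero as well: their weights are nonnegative and sum to zero.

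**Lemma 2.5** *Let $\tau$ have positive weight, and fix a sequence of tests that are all permitted after $\tau$. The joint distribution of their outcomes is the same whether they are performed immediately or after running any plan, provided that no record exceeds $s$ tests.*

*Proof.* Let $f$ be the product of the polynomials of a given sequence of outcomes. If the plan is run first, this sequence has probability $\sum_{\tau'}\hat w[\pi_{\tau'}f]/\hat w[\pi_\tau]$, summed over the final records $\tau'$ of the plan. The polynomials of each test sum to $1$, so $\sum_{\tau'}\pi_{\tau'}=\pi_\tau$. ■

**The rounding.** Every vertex $u$ of $F$ has a plan, described below. It is run from the final record of the parent of $u$, or from the empty record if $u$ is a root, and it ends in a record $\tau_u$. Each vertex uses fresh randomness. Given $\tau_u$, the subtrees of the children of $u$ are therefore independent.

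The plan of a column $j$ is to inspect $j$. Call the outcome $X_j$.

For a row $i$, let $J$ be the set of columns below $i$ with $a_{ij}>0$. Let $K_0$ be the set of columns above $i$ with $X_j=1$. The plan maintains a set $I\subseteq J$, initially empty. Throughout, $K=K_0\cup I$ and $\rho=b_i-a_i(K)$. The plan stops as soon as $\rho\le0$, and otherwise proceeds as follows.

1. *Search.* Carry out at most $H$ stages. In a stage, let $B=\{j\in J\setminus I: a_{ij}>\delta\rho\}$ and perform $M$ draws from $(i,K,B)$. If all $M$ are blank, end the search and call the row *quiet*. Otherwise add the drawn columns to $I$ at the end of the stage.
2. *Survey.* Perform $L$ draws from $(i,K,J\setminus I)$, leaving $I$ unchanged.

Each $\tau_u$ has at most $d(HM+L)$ tests, which leaves room for the at most $L$ additional tests used in the analysis. By Lemma 2.5, if $\tau$ is a record reached on the way from the root to column $j$, then
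$$E[X_j\mid\tau]=\hat w[\pi_\tau x_j]/\hat w[\pi_\tau]. \tag{3}$$
In particular, $E[X_j]=\hat x_j$.

**The repair.** The vector $X$ may violate some rows. Each row $i$ will *reject* some columns of its set $J$. Let $I$ and $\rho$ have their final values, and put $U=\{j\in J\setminus I:X_j=1\}$. With probability one,
$$X_j=1\ \ (j\in I),\qquad \rho\ge0,\qquad a_{ij}\le\rho\ \ (j\in U). \tag{4}$$
The first statement follows from (3). The others follow from soundness, since $K$ is found in $\tau_i$, and $K\cup\{j\}$ is found in $\tau_j$ when $j\in U$.

If $\rho=0$, then $U=\emptyset$ and the row rejects nothing. Otherwise there are two cases.

(a) The row is quiet. Reject the set $U'=\{j\in U:a_{ij}>\delta\rho\}$, and let the *room* be $\rho$.

(b) The row is not quiet, so that $|I|\ge q^2$. Reject $q$ members of $I$ with the smallest $\alpha_j$, which costs at most $\delta\alpha(I)$. As $\rho$ never increases during the search, each of them has $a_{ij}>\delta\rho$, and together they free more than $\rho$. Let the room be $2\rho$, and put $U'=\emptyset$.

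In either case, scan $U\setminus U'$ in nonincreasing order of $\alpha_j/a_{ij}$. Accept columns as long as their total size fits in the room. Reject the first column that does not fit and all later ones, and call this rejected set $D$. If $D\ne\emptyset$, the accepted columns have total size at least $(1-\delta)\rho$; in case (b) this uses (4).

Let $y$ be $X$ with every column rejected by some row set to zero. Each column of $C$ that meets row $i$ is above $i$ or belongs to $J$. Hence $y$ satisfies all rows in $R$. It remains to bound the cost of $U'$ and $D$ for a fixed row $i$.

**Lemma 2.6** *For each $j\in J$, $\Pr[j\in U']\le\delta\hat x_j$.*

*Proof.* If $j\in U'$, then $X_j=1$ and some stage with $j\in B$ produced $M$ blanks. Let $\sigma$ be a record at the start of a stage with $j\in B$, and let $f$ be the blank polynomial of that stage. Given $\sigma$, the probability of $M$ blanks and $X_j=1$ is $\hat w[\pi_\sigma f^Mx_j]/\hat w[\pi_\sigma]$, by (3).

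This equals the probability of the same outcomes when $j$ is inspected first and the $M$ draws follow. Once $j$ is found, each draw has outcome $j$ with conditional probability $a_{ij}/(\lambda\rho)\ge\delta/2$. So the probability is at most
$$(1-\delta/2)^M\,E[X_j\mid\sigma]\ \le\ q^{-3}E[X_j\mid\sigma].$$
Averaging over $\sigma$, each of the $q^2$ stages contributes at most $q^{-3}\hat x_j$. ■

The cost of $D$ is controlled by the next lemma. The bound in (b) is proportional to $E[Y]$, which allows it to be used even when the most valuable columns are rarely selected.

**Lemma 2.7** *Condition throughout on a record $\sigma$ of positive weight at which the survey of row $i$ begins. Let $S\subseteq J\setminus I$, $Y=\sum_{j\in S}a_{ij}X_j$ and $\mu=E[Y\mid\tau_i]$. Then*

*(a) $\mu\le\lambda\rho$, and*

*(b) $E[(Y-\mu)^2]\le \dfrac{2\lambda\rho d}{L}\,E[Y]$.*

Before proving this, we use it to finish the proof of Lemma 2.4. For $\theta\ge0$, let
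$$S_\theta=\{j\in J\setminus I:\alpha_j>\theta a_{ij}\},\qquad Y_\theta=a_i(U\cap S_\theta).$$
Every $V\subseteq J\setminus I$ satisfies $\alpha(V)=\int_0^\infty a_i(V\cap S_\theta)\,d\theta$. If $D$ meets $S_\theta$, then all accepted columns lie in $S_\theta$, and so $a_i(D\cap S_\theta)\le Y_\theta-(1-\delta)\rho$. Therefore
$$\alpha(D)\ \le\ \int_0^\infty\big(Y_\theta-(1-\delta)\rho\big)^+\,d\theta . \tag{5}$$

Condition on $\sigma$, which determines $S_\theta$ and $\rho$, and apply Lemma 2.7 to $Y=Y_\theta$. We have $(1-3\delta)(1+2\delta)\le1-\delta$, and $(z-\eta)^+\le z^2/(4\eta)$ for all real $z$ and $\eta>0$. Together with part (a), these give
$$\big(Y-(1-\delta)\rho\big)^+\ \le\ 3\delta Y+\big(Y-(1+2\delta)\rho\big)^+\ \le\ 3\delta Y+\frac{(Y-\mu)^2}{4\delta\rho}.$$
By part (b) and $L=d/\delta^2$, the right side has expectation at most $(3\delta+\lambda\delta/2)E[Y]\le4\delta E[Y]$. Integrating in (5) and averaging over $\sigma$, we get $E[\alpha(D)]\le4\delta\,E[\alpha(U)]$.

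Now $E[\alpha(I)+\alpha(U)]=\sum_{j\in J}\alpha_j\hat x_j$. So the columns that row $i$ rejects from $I$ and in $D$ have total expected value at most $4\delta\sum_{j\in J}\alpha_j\hat x_j$. By Lemma 2.6, those in $U'$ add at most $\delta\sum_{j\in J}\alpha_j\hat x_j$. A column lies below fewer than $d$ rows, and hence
$$E[\alpha^Ty]\ \ge\ (1-5d\delta)\sum_{j\in C}\alpha_j\hat x_j .$$
This proves Lemma 2.4, subject to Lemma 2.7.

*Proof of Lemma 2.7.* By (3), one more draw from $(i,K,J\setminus I)$, performed after $\tau_i$, lands in $S$ with probability $\mu/(\lambda\rho)$. This proves (a).

For a vertex $u$ equal to or below $i$, let $Y_u$ be the part of $Y$ contributed by the columns in the subtree rooted at $u$. Put $\mu_u=E[Y_u\mid\tau_u]$. Given $\tau_u$, the contribution of $u$ itself is determined, and the subtrees of its children are independent. So
$$\operatorname{Var}(Y_u\mid\tau_u)=\sum_{v\text{ child of }u}\Big(E\big[\operatorname{Var}(Y_v\mid\tau_v)\,\big|\,\tau_u\big]+\operatorname{Var}(\mu_v\mid\tau_u)\Big).$$
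Applying this from $i$ down to the leaves, we obtain
$$E[(Y-\mu)^2]=\sum_{v\text{ below }i}E\big[\operatorname{Var}(\mu_v\mid\tau_{\mathrm{parent}(v)})\big]. \tag{6}$$

Fix $v$ below $i$. For $1\le l\le L$, let $\xi_l$ indicate that the $l$-th survey draw is a column of $S$ in the subtree rooted at $v$. For the analysis only, perform $L$ further draws from $(i,K,J\setminus I)$ after $\tau_v$, and define $\xi_{L+1},\dots,\xi_{2L}$ from them in the same way. Put
$$N=\frac{\lambda\rho}{L}\sum_{l\le L}\xi_l,\qquad N'=\frac{\lambda\rho}{L}\sum_{l>L}\xi_l .$$
The value of $N$ is determined by $\tau_i$, and hence by $\tau_{\mathrm{parent}(v)}$ and by $\tau_v$. By Lemma 2.5 and (3), $E[N'\mid\tau_v]=\mu_v$. Jensen's inequality now gives
$$E\big[\operatorname{Var}(\mu_v\mid\tau_{\mathrm{parent}(v)})\big]\ \le\ E[(\mu_v-N)^2]\ \le\ E[(N'-N)^2]. \tag{7}$$

Apply Lemma 2.5 at $\tau_i$ to skip the plans between $i$ and $v$, including that of $v$. It shows that the $2L$ draws have the same joint distribution as $2L$ consecutive draws performed after $\sigma$. This distribution is invariant under permuting the draws, because multiplication is commutative. Thus $E[\xi_l]=p_1=E[Y_v]/(\lambda\rho)$ for every $l$, and $E[\xi_l\xi_{l'}]$ has a common value $p_2\ge0$ for $l\ne l'$. Expanding the square,
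$$E[(N'-N)^2]=\Big(\frac{\lambda\rho}{L}\Big)^2\,2L\,(p_1-p_2)\ \le\ \frac{2\lambda\rho}{L}\,E[Y_v]. \tag{8}$$
Each column contributes to $Y_v$ for fewer than $d$ vertices $v$ below $i$. Combining (6), (7) and (8) proves (b). ■

This completes the proof of Theorem 1.2.

## 3 Applications

We first prove Theorem 1.3. Fragility deletes rows as well as columns. The next lemma converts it into a deletion of columns only, using orientations in the spirit of [DL21].

**Lemma 3.1** *Let $\mathcal G$ be fractionally tree-width-fragile, and let $\varepsilon>0$. There is $k$ with the following property. If $G(R,C)$ is a subgraph of a member of $\mathcal G$, then there is a random $C'\subseteq C$, omitting each column with probability at most $\varepsilon$, such that $G(R,C')$ has tree-width at most $k$.*

*Proof.* Write $G=G(R,C)$, and let $g$ be as in the definition of fragility. A graph of tree-width $p$ has at most $p$ times as many edges as vertices. For $t=4$, each edge avoids $Z$ with probability at least $1/2$. So every subgraph of $G$ has average degree at most $\Delta=4g(4)$. By repeatedly removing a vertex of least degree, we can orient $G$ with out-degrees at most $\Delta$.

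Let $O_i$ be the set of out-neighbors of row $i$. Form a graph $G^*$ on $C$ by joining $j$ and $j'$ when they lie in a common set $O_i$. For each such edge fix one such row, denoted $i(jj')$.

Given $Z$ and a tree-decomposition of $G-Z$ of width at most $g(t)$, add $O_i\setminus Z$ to every bag containing row $i$. The result is still a tree-decomposition, since each added column already shares a bag with $i$. Its bags have size at most $(\Delta+1)(g(t)+1)$. The ends of an edge $jj'$ of $G^*$ share a bag whenever $j,j',i(jj')\notin Z$.

For $t=4$, this last event has probability at least $1/4$. The same count as before shows that $G^*$ has an orientation with out-degrees at most $\Delta^*=8(\Delta+1)(g(4)+1)$.

Now take $t\ge(1+\Delta+\Delta^*)/\varepsilon$. Omit column $j$ if $j\in Z$, or if $j$ points in $G$ to a row in $Z$, or if $j$ points in $G^*$ to some $j'$ with $i(jj')\in Z$. This has probability at most $\varepsilon$. The remaining columns of a row $i\in Z$ all lie in $O_i$, and any two of them share a bag. So one bag contains them all. Attach to it a new bag consisting of these columns and $i$. This gives the lemma with $k=(\Delta+1)(g(t)+1)$. ■

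The Lasserre hierarchy does not include products of rows. The margin $\lambda>1$ in Definition 2.2 lets it do without them.

**Lemma 3.2** *For all $q\ge 3$ and $s\ge1$ there is $r=r(q,s)$ such that every level-$r$ Lasserre solution is $s$-sound.*

*Proof.* Let $\tau$ be a record of at most $s$ tests, with $p$ blanks. Then
$$\pi_\tau=\gamma\,\chi\prod_{l=1}^p(\lambda-u_l).$$
Here $\gamma\ge0$ is a constant, $\chi$ is a product of at most $s$ factors $x_j$ or $1-x_j$ that includes $x_j$ for every found column, and $u_l=\ell_i(B)/\rho$ for the $l$-th blank draw.

By Putinar's theorem [P93], a real polynomial that is strictly positive on $[0,1]^p$ can be written as $Q_0+\sum_l\big(Q_lz_l+Q_l'(1-z_l)\big)$, where $Q_0$, $Q_l$ and $Q'_l$ are sums of squares. Apply this to $\prod_l(\lambda-z_l)$. Since $p\le s$, the degrees are bounded in terms of $q$ and $s$.

Substitute $z_l=u_l$ and multiply by $\chi=\chi^2$. Each $u_l$ is a sum of squares, because $x_j=x_j^2$. By (2), $\chi\,(1-u_l)=\chi\,(h_i+\ell_i(\overline{K\cup B}))/\rho$. So $\pi_\tau$ is a sum of squares and of squares multiplied by single row factors, all of bounded degree. Hence $\hat w[\pi_\tau]\ge0$ for $r$ large enough.

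Finally, suppose that the found set $K$ has $a_i(K)>b_i$. Then
$$(b_i-a_i(K))\,\hat w[\chi^2]=\hat w\big[\chi^2\,(h_i+\ell_i(\overline K))\big]\ge0,$$
so $\hat w[\chi^2]=0$. As $\pi_\tau$ is a multiple of $\chi$, the Cauchy–Schwarz inequality gives $\hat w[\pi_\tau]=0$. ■

*Proof of Theorem 1.3.* As before, assume $\alpha\ge0$. Apply Lemma 3.1 with $\varepsilon/2$ to the witness, and choose $C'$ with $\sum_{j\in C'}\alpha_j\hat x_j\ge(1-\varepsilon/2)\alpha^T\hat x$. The inequality $\sum_{j\in C'}\alpha_jx_j\le\beta$ is valid and has incidence tree-width at most $k$. For RLT, Theorem 1.2 with $\varepsilon/2$ finishes the proof. The argument for the level $(k/\varepsilon)^{O(k)}$ used only soundness, with $q$ and $s$ depending on $k$ and $\varepsilon$. By Lemma 3.2, it applies to the Lasserre hierarchy as well. ■

**Corollary 3.3** *For every $p$ and $0<\varepsilon\le1/2$ there is $r$ with the following property. If the incidence graph of $A$ has no $K_p$ minor, then the set $P^r$ of vectors satisfying the level-$r$ RLT constraints obeys*
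$$(1-\varepsilon)P^r\ \subseteq\ \operatorname{conv}(P)\ \subseteq\ P^r .$$
■

Adding a fixed number of arbitrary nonnegative rows and columns only changes $p$. Corollary 3.3 thus covers multidimensional knapsack with a fixed number of rows, and planar stable set or demand matching problems with a fixed number of budget constraints, all with the same generic formulation.

Bienstock and Ozbay also treat inequalities obtained by identifying columns, an operation that can raise the tree-width arbitrarily. Their argument carries over, and it allows rows to be aggregated too.

**Proposition 3.4** *Let $A'x'\le b'$ be a nonnegative system, and let $\phi$ map its columns to columns of $A$. Suppose that each of its rows, after the substitution $x'_j=x_{\phi(j)}$, is valid for $\{x\in[0,1]^n:Ax\le b\}$. If $\hat x$ satisfies the level-$r$ RLT constraints for $Ax\le b$, then $(\hat x_{\phi(j)})_j$ satisfies them for $A'x'\le b'$.*

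*Proof.* Compose $\hat w$ with the substitution. By Farkas' lemma, every factor of the primed system becomes a nonnegative combination of factors of the original one. Products of at most $r$ of them therefore receive nonnegative values. ■

So level $(k/\varepsilon)^{O(k)}$ also satisfies, up to the factor $1-\varepsilon$, the image under $\phi$ of every valid inequality of incidence tree-width at most $k$ for every such system $A'x'\le b'$. Chvátal–Gomory cuts, studied in [M20] and [EFRW26], already arise when $A'$ has one row.

Theorem 1.2 does not follow from taking the integer hulls of boundedly many rows of $A$, as in the hierarchy of [JSW22]. Consider the rows $\sum_{j=1}^{2p}x_j\le p$ and $x_j+z\le1$ for $1\le j\le 2p$. The inequality $\sum_jx_j+pz\le p$ is valid and has incidence tree-width at most $2$. The all-halves vector violates it by a factor $3/2$, yet lies in the integer hull of any $p$ rows. To see this, choose $p$ indices whose short rows are not among the given rows. Then average the vector that selects $z$ and these $x_j$ with the vector that selects the other $x_j$.

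We close by asking how far Theorem 1.2 could be improved.

**Proposition 3.5**

*(a) For all $r,p\ge1$ there is a packing set with three rows, $A$ a 0/1 matrix and $b=\mathbf 1$, for which the level-$r$ Sherali–Adams relaxation violates a valid inequality of incidence tree-width at most $3$ by the factor $3p/(2p+r)$, provided $p>r$.*

*(b) Suppose that level $r$ of RLT satisfies inequality (1) for all packing sets and all valid inequalities of incidence tree-width at most $k$, where $k\ge1$. Then $r\ge(1-\varepsilon)(k+1)/2$ and $r\ge(1-\varepsilon)/(2\varepsilon)$. No fixed level is exact, even for $k=1$.*

*Proof.* For $\gamma>0$, define $\hat w_\gamma[f]=f(0)+\gamma\sum_j(f(e_j)-f(0))$, where $e_j$ is the $j$-th unit vector. When $A$ is 0/1 and $b=\mathbf 1$, a product $f$ of factors takes the value $0$ or $1$ at the origin and at each $e_j$. So $\hat w_\gamma[f]\ge0$, unless $f(0)=1$ and $f$ vanishes at more than $1/\gamma$ unit vectors.

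For (a), take three groups of $p$ columns, and bound the sum over any two groups by $1$. Then $\sum_jx_j\le1$ is valid. A Sherali–Adams product with $f(0)=1$ vanishes at no more than $2p+r$ unit vectors. So $\gamma=1/(2p+r)$ is feasible.

For the first bound in (b), take the edge formulation of the stable set problem on $K_{k+1}$. The clique inequality has incidence tree-width at most $k$, and $\gamma=1/(2r)$ is feasible at level $r$. Hence $(1-\varepsilon)(k+1)/(2r)\le1$.

For the remaining claims, take $n=2r+1$ and the single row $\sum_jx_j\le n/2$. We use Grigoriev's functional [G01], $\hat w[\prod_{j\in S}x_j]=(n/2)_{|S|}/(n)_{|S|}$, where $(z)_p$ is the falling factorial. It vanishes on every product that contains the row factor. For disjoint $S$ and $T$ with $|S|+|T|\le r$, it gives $\prod_{j\in S}x_j\prod_{j\in T}(1-x_j)$ the positive value $(n/2)_{|S|}(n/2)_{|T|}/(n)_{|S|+|T|}$. Thus it is a level-$r$ solution with $\sum_j\hat x_j=r+1/2$, while $\sum_jx_j\le r$ is valid. ■

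The restriction to packing matters as well. For a single covering row, the Lasserre hierarchy can have unbounded gap even at level $n-1$ [KLM17].

For path-width, the level in Theorem 1.2 is polynomial in $k/\varepsilon$. For tree-width, our size-independent bound is polynomial in $1/\varepsilon$ but exponential in $k$, whereas Proposition 3.5 gives only $\Omega(k+1/\varepsilon)$. We do not know whether a level polynomial in $k/\varepsilon$ suffices for tree-width.
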